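# How Much Can Discretization Alone Accelerate a Feedback Loop? Tight Limits of Multi-Rate Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed optimization algorithm can be viewed as a continuous-time feedback system whose loops are sampled and held. We ask whether the sampling itself can accelerate a loop. The controller is unchanged, but its output also passes through $m$ slower zero-order holds with nested sampling intervals and constant nonnegative gains. This needs no extra communication or gradient evaluations. For a linear loop, such as consensus, we find the optimal rate exactly: each hold doubles the admissible gain, and logarithmically many holds give $O(\sqrt\kappa\log(1/\epsilon))$ complexity at condition number $\kappa$. For the gradient loop of an $L$-smooth strongly convex function, the holds contribute additively. With even sampling ratios, the classical stability limit $2/L$ becomes exactly $(m+2)/L$. With any number of holds and any integer ratios, the optimal complexity is $\Theta((\kappa/\log\kappa)\log(1/\epsilon))$.

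## 1 Introduction

Consider $N$ agents that minimize $\sum_i f_i(x_i)$ subject to consensus, over a graph with mixing matrix $W$. Zhang, Hong and Elia [1] describe a large class of algorithms for this problem through a global consensus feedback loop (GCFL) and a local computation feedback loop (LCFL). In their basic form, both loops are gradient systems

$$\dot x=-\eta\,\nabla f(x),\tag{1}$$

with $f(x)=\frac12x^T(I-W)x$ for the GCFL and $f=f_i$ for the LCFL.

In [1], each loop receives one zero-order hold (ZOH). Sampling enters the analysis as an error that weakens the guarantee, and acceleration is obtained by replacing the controller. However, a sample that has already been taken can be held at several rates at once. This suggests a question: *how much faster can a fixed controller become through multi-rate sampling alone?* Three lines of work are related.

a) Linear iterations can be accelerated by Chebyshev stepsizes or filters [2, 3], or by one memory state [4]. Nested compositions of polynomials appear in telescopic projective integration [5] and Multilayer Lookahead [6]. On quadratics, our recursion (3) is that of [6] with slow stepsizes of at least one. On other functions the two methods differ.

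b) Outdated feedback can speed up consensus. The closest work is by Moradian and Kia [7], who combine one current and one delayed linear feedback term. They show that stability holds for every delay exactly when the delayed term has at most half the total weight. They do not treat nonlinear loops or a hierarchy of rates.

c) Long steps accelerate gradient descent beyond quadratics [8], and the silver schedule has complexity $O(\kappa^{0.787}\log(1/\epsilon))$ [9]. See [10] for a lower bound and [11, 12] for extrapolation of the iterates. These schemes apply each large correction in a single step, whereas a hold applies it throughout an interval.

### 1.1 Contribution of This Work

We answer the question for both loops. The first two rows below refer to $m$ additional holds.

| | Linear loop | Strongly convex loop |
|---|---|---|
| Supremum of stable total gains | $2^{m+1}/L$ | $(m+2)/L$ (even ratios) |
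| Best decay exponent per step | $2^{-m}\log T_{2^m}\big(\frac{\kappa+1}{\kappa-1}\big)$ | $\Theta\big(\min\{m+1,\log\kappa\}/\kappa\big)$ |
| Steps per digit, best $m$ | $\Theta(\sqrt\kappa)$ | $\Theta(\kappa/\log\kappa)$ |

**1)** For linear loops, dyadic holds realize the Chebyshev polynomial $T_{2^m}$, and no other intervals or gains do better. The doubling identity behind the construction is classical.

**2)** For nonlinear loops, holds give an unbounded speed-up, uniformly over the function class and the dimension.

**3)** This speed-up is at most logarithmic. Scalar piecewise quadratic functions already force the matching bound.

Items 2) and 3) are the main results. Two proof strategies are borrowed: building an inequality recursively from shorter blocks [9], and excluding convergence by periodic orbits [13, 14].

**Notations, Assumptions.** We normalize $L=1$, so gains are measured in units of $1/L$. For $\kappa>1$, put $\mu=1/\kappa$. Let $\mathcal F_\kappa$ be the class of $1$-smooth, $\mu$-strongly convex functions in any finite dimension, and let $\mathcal F^{\rm q}_\kappa$ be its quadratic members. The minimizer and minimum are $x^\star$ and $f^\star$. Every convex $1$-smooth $f$ satisfies [15, Theorem 2.1.5]

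$$\mathsf D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\tfrac12\|\nabla f(x)-\nabla f(y)\|^2 .$$

Adding a linear function to $f$ changes neither $\mathsf D$ nor membership in these classes.

## 2 The Multi-Rate System

### 2.1 System Description

A *bank* $\mathcal B$ of depth $m$ has intervals $1=\tau_0<\dots<\tau_m$ with integer ratios $Q_j=\tau_j/\tau_{j-1}$, and gains $\eta_0>0$, $\eta_1,\dots,\eta_m\ge0$. It discretizes (1) as

$$x_{t+1}=x_t-\sum_{j=0}^m\eta_j\nabla f(x_{[t]_j}),\qquad [t]_j:=\tau_j\lfloor t/\tau_j\rfloor .\tag{2}$$

Each step evaluates $\nabla f$ once. Put $r_j=\eta_0+\dots+\eta_j$ and $\beta_j=\eta_j/r_{j-1}$. We call $r_m$ the *total gain*. The worst-case decay exponent on a class $\mathcal C$ is

$$\gamma(\mathcal B;\mathcal C):=\inf_{f\in\mathcal C,\ x_0}\ \liminf_{k\to\infty}\frac{-\log\|x_{k\tau_m}-x^\star\|}{k\tau_m}.$$

Thus accuracy $\epsilon$ asymptotically takes $\gamma^{-1}\log(1/\epsilon)$ steps. The bank is *stable* if $\gamma(\mathcal B;\mathcal F_\kappa)>0$ for every $\kappa$. It is *linearly stable* if the same holds for $\mathcal F^{\rm q}_\kappa$.

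A *level-$j$ block* consists of the first $\tau_j$ steps of (2), using only the holds $0,\dots,j$.

**Lemma 1 (Nesting).** *A level-$j$ block on $f$ starting at $x$ consists of $Q_j$ consecutive level-$(j-1)$ blocks on $f+\beta_j\langle\nabla f(x),\cdot\rangle$. On $f=\lambda x^2/2$, it multiplies $x$ by $p_j(\lambda)$, where*

$$p_0=1-\eta_0\lambda,\qquad p_j=(1+\beta_j)\,p_{j-1}^{Q_j}-\beta_j .\tag{3}$$

*If $|p_m(\lambda)|<1$, then $|p_j(\lambda)|<1$ for all $j$.*

*Proof.* The linear term contributes $r_{j-1}\beta_j\nabla f(x)=\eta_j\nabla f(x)$ to each step, which is the output of hold $j$. In the quadratic case it moves the minimizer to $-\beta_jx$, which gives (3). Finally, $|p_{j-1}|\ge1$ implies $|p_j|\ge1$. ∎

### 2.2 Convergence Properties

**Theorem 1 (Linear loop).** *Let $\sigma_j=1/T_{2^j}\big(\frac{\kappa+1}{\kappa-1}\big)$. Over all banks of depth $m$,*

$$\max_{\mathcal B}\gamma(\mathcal B;\mathcal F^{\rm q}_\kappa)=2^{-m}\log(1/\sigma_m).$$

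*The maximum is attained by $\tau_j=2^j$, $\eta_0=2/(1+\mu)$ and $\beta_j=\sigma_j$. The supremum of $r_m$ over linearly stable banks is $2^{m+1}$.*

The proof is in Appendix A. Since $1/\sigma_m=\cosh(2^m\vartheta)$ with $\vartheta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, the optimal exponent has order $\min\{2^m/\kappa,\kappa^{-1/2}\}$ for $\kappa\ge2$.

**Theorem 2 (Gain limit of the nonlinear loop).** *Set $Q_{m+1}:=2$.*

**1)** *Every stable bank has $\eta_0<2$ and $\eta_j<6$ for $j\ge1$. Moreover, $\eta_j\le1$ whenever $j\ge1$ and $Q_{j+1}$ is even.*

**2)** *For every $m$ and $\delta>0$, there is a stable bank of depth $m$ with even ratios such that $r_m\ge m+2-\delta$ and, for all sufficiently large $\kappa$,*

$$\gamma(\mathcal B;\mathcal F_\kappa)\ge(m+2-\delta)/\kappa .$$

*Hence the supremum of $r_m$ over stable banks with even ratios is $m+2$.*

A bank tuned to one value of $\kappa$ need not be stable for larger values, so Theorem 2 does not limit it. The next result covers these banks too.

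**Theorem 3 (Optimal rate of the nonlinear loop).** *There are absolute constants $c,C>0$ such that, for all $m\ge0$ and $\kappa\ge2$,*

$$c\,\frac{J}{\kappa}\le\sup_{\mathcal B\text{ of depth }m}\gamma(\mathcal B;\mathcal F_\kappa)\le C\,\frac{J}{\kappa},\qquad J:=\min\{m+1,\log_2\kappa\}.$$

## 3 Analysis of the Nonlinear Loop

### 3.1 Periodic Orbits

The obstruction is the following. A hold that has sampled a gradient $g$ keeps the state moving at speed $\eta_j|g|$ across a flat region. The state may enter a region of curvature one on the last step before the hold is refreshed. The new sample then has size up to $\eta_j|g|$, so a gain above one can sustain an oscillation. The next lemma, proved in Appendix B, shows that slower holds cannot repair this.

**Lemma 2 (Cycles).** *Let $1\le j\le m$ and $Q_{m+1}:=2$. Then $\gamma(\mathcal B;\mathcal F_\kappa)\le0$ in each of the following cases:*

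*(i) $\eta_j>1$, $Q_{j+1}$ is even, and $\kappa$ is sufficiently large;*

*(ii) $\eta_j\ge6$ and $r_j\tau_j\mu\le1/16$.*

### 3.2 Energy Reduction over a Block

For a level-$j$ block $x_0,\dots,x_\tau$ on $f$, with $\tau=\tau_j$ and $r=r_j$, define

$$v=\frac{x_0-x_\tau}{\tau},\qquad E=\frac{2r}{\tau}\big(f(x_0)-f(x_\tau)\big),\qquad D=\frac{\mathsf D(x_\tau,x_0)}{\tau},$$

$$d=\nabla f(x_0)-\frac vr,\qquad e=\nabla f(x_\tau)-\frac vr,$$

$$\phi=\eta_0\nabla f(x_\tau)+\sum_{i=1}^j\eta_i\nabla f(x_{\tau-\tau_i}),\qquad G=\frac1\tau\sum_{i=1}^j\eta_i\,\mathsf D(x_\tau,x_{\tau-\tau_i}),\qquad \Psi=\|\phi\|^2+2G .$$

The key quantity is $\phi$. It is the control signal at time $\tau$ if only the fastest hold is refreshed. The term $G$ measures how outdated the other holds are.

**Property P$(K,B,b,s)$.** *Every level-$j$ block on every convex $1$-smooth function satisfies*

$$E+KD+B\|d\|^2\ \ge\ \|v\|^2+\Psi+b\|e\|^2+s\|\phi-v\|^2 .\tag{4}$$

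All four parameters are nonnegative. For linear $f$, (4) is an equality. The following lemmas are proved in Appendix C.

**Lemma 3 (From P to a rate).** *Let $M\ge4$ and $\eta_0\ge1$. Suppose that level $m$ satisfies P$(K,B,b,s)$ with*

$$K\le\frac{2M\eta_0}{M+1},\qquad B\le\min\Big\{\frac b2,\ \frac1{24M(M+1)}\Big\}.$$

*If $r_m\tau_m\mu\le1/(6M^2)$, then $\gamma(\mathcal B;\mathcal F_\kappa)\ge(1-3/M)\,r_m\mu$.*

**Lemma 4 (Dyadic intervals).** *Let $\tau_j=2^j$, $\eta_0=1$ and $\eta_j=w:=1/3000$ for $j\ge1$. Every level $j$ satisfies P$(8w,70w^2,b_j,0)$ with some $b_j\ge w/9$.*

**Lemma 5 (Nearly maximal gains).** *Let $0<\varepsilon\le1/2$, $\eta_0=2-\varepsilon$ and $\eta_j=1-\varepsilon$ for $j\ge1$. For every $m$ and $\bar b>0$, there are even ratios and $b\in(0,\bar b]$ such that level $m$ satisfies P$(4-3\varepsilon,b/2,b,b)$.*

### 3.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Part 1) follows from Lemma 1 at $\lambda=1$ and from Lemma 2 with $\kappa$ large.

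For part 2), choose $\varepsilon$ small and then $M$ large, so that

$$(1-3/M)\big(m+2-(m+1)\varepsilon\big)\ge m+2-\delta,\qquad (M+1)(4-3\varepsilon)\le2M(2-\varepsilon).$$

Lemma 5 with $\bar b=1/(12M(M+1))$, followed by Lemma 3, gives the rate for all large $\kappa$. Stability follows because $\mathcal F_\kappa$ grows with $\kappa$. ∎

*Proof of Theorem 3.* **Step 1) Achievability.** Suppose $\kappa\ge96^3$ and let $n=\min\{m,\lfloor\frac13\log_2\kappa\rfloor\}$. Use the bank of Lemma 4 up to level $n$, and give the other holds zero gain. Then $r_n\tau_n\mu\le4^n/\kappa\le1/96$. Lemma 3 with $M=4$ gives

$$\gamma\ge\frac{1+nw}{4\kappa}\ge\frac{wJ}{12\kappa}.$$

For smaller $\kappa$ we have $J\le20$, and gradient descent with unit stepsize has $\gamma\ge1/\kappa$.

**Step 2) The fast holds have total gain $O(J)$.** For $\kappa<64$, the upper bound follows from Theorem 1. Assume $\kappa\ge64$ and $\gamma(\mathcal B;\mathcal F_\kappa)>0$. By Lemma 1, $|p_j|<1$ on $[\mu,1]$ for all $j$.

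Run the holds $0,\dots,j$ for $t$ steps on $\lambda x^2/2$ from $x_0=1$, with $y=r_jt\lambda\le1$. By induction the iterates stay in $[1-y,1]$, so

$$y(1-y)\le1-x_t\le y.\tag{5}$$

Let $n\le m$ be the largest index such that $r_{j-1}\tau_j\mu\le1/128$ for all $1\le j\le n$. For such $j$, take $\lambda=\min\{1,1/(2r_{j-1}\tau_j)\}\in[\mu,1]$. By (3) and (5),

$$2>1-p_j=\frac{r_j}{r_{j-1}}\big(1-p_{j-1}^{Q_j}\big)\ge\frac{r_j\tau_j\lambda}2,\qquad\text{so}\qquad r_j\tau_j\le\max\{4,\ 8r_{j-1}\tau_j\}.\tag{6}$$

Together with $\eta_0<2$, this gives $r_j\tau_j\mu\le1/16$ for all $0\le j\le n$. Lemma 2(ii) now yields $r_n\le6(n+1)$.

If $n\ge1$ and $r_{n-1}\ge1$, then $2^n\le\tau_n\le\kappa/128$, so $n+1\le J$. Otherwise $r_n\le8$, by (6) or by $\eta_0<2$. In both cases $r_n\le8J$.

**Step 3) The slow holds add only a constant factor.** Put $y=r_n\tau_n\mu\le1/16$. By (5),

$$p_n(\mu)\ge e^{-2y},\qquad 0\le p_n(4\mu)\le e^{-3y}.$$

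If $n=m$, the first inequality gives $\gamma\le2r_n\mu$.

Otherwise, $Y:=r_n\tau_{n+1}\mu>1/128$. The range of $q=p_n^{Q_{n+1}}$ on $[\mu,1]$ is an interval of length

$$\ell\ge e^{-2Y}-e^{-3Y}\ge e^{-3Y}/128 .$$

By (3), $p_m$ is a polynomial in $q$ of degree $k=\tau_m/\tau_{n+1}$, with leading coefficient at least one. By Chebyshev's theorem, a monic polynomial of degree $k$ has maximum modulus at least $2(\ell/4)^k$ on an interval of length $\ell$. Therefore

$$\gamma\le\frac{\log(4/\ell)}{\tau_{n+1}}\le\frac{3Y+\log512}{\tau_{n+1}}\le802\,r_n\mu\le6416\,\frac J\kappa .\qquad∎$$

## 4 Application to Distributed Algorithms

**Consensus.** Let $I-W$ be symmetric with kernel spanned by $\mathbf 1$ and all other eigenvalues in $[C_g,1]$. A bank on the GCFL preserves the average, and each agent stores only its own past control signals. Apply Theorem 1 on $\mathbf 1^\perp$ with $m=\lceil\frac12\log_2(1/C_g)\rceil$. The decay exponent per communication round is at least

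$$\vartheta-2^{-m}\log2\ge(2-\log2)\sqrt{C_g}.$$

This is the order that [1] obtains by switching to an accelerated consensus controller.

**Decentralized gradient descent.** Suppose also that $f_i\in\mathcal F_\kappa$. With local gain $\alpha$, the two loops together form the gradient system of $\frac12x^T(I-W)x+\alpha\sum_if_i(x_i)$. Its condition number is at most $\kappa'=(1+\alpha)/(\alpha\mu)$. Pass both loops through the bank from Step 1 above, designed for $\kappa'$ and with gains divided by $1+\alpha$. The iterates approach the usual fixed point with exponent $\Omega(\log\kappa'/\kappa')$, using one communication and one local gradient per step.

## 5 Conclusion

Multi-rate sampling can accelerate a loop without changing its controller. The best speed-up has order $\sqrt\kappa$ for linear loops and order $\log\kappa$ for strongly convex loops. Nested holds therefore match momentum in order on consensus, but are provably weaker than both momentum and long steps on local computation.

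The constants in Theorem 3 are far from optimized. We have not determined the exact gain limit when odd ratios are allowed; Theorem 2 places it between $m+2$ and $6m+2$. Negative gains and sampling times that are not nested lie outside the model.

## Appendix A: Proof of Theorem 1

By diagonalization, $\gamma(\mathcal B;\mathcal F^{\rm q}_\kappa)=-\tau_m^{-1}\log\max_{[\mu,1]}|p_m|$.

**Step 1) Attainment.** The identity $T_{2n}=2T_n^2-1$ gives $\sigma_j=\sigma_{j-1}^2/(2-\sigma_{j-1}^2)$. For the stated bank, $|p_0|\le\sigma_0$ on $[\mu,1]$. By (3) and induction, $|p_j|\le\sigma_j$.

**Step 2) Optimality.** We may assume $|p_j|<1$ on $[\mu,1]$ for all $j$. Define $s_j$ by

$$\frac{1+s_j}{1-s_j}=\frac{\max_{[\mu,1]}(1-p_j)}{\min_{[\mu,1]}(1-p_j)} .$$

Then $s_0=\sigma_0$ and $\max|p_j|\ge s_j$. Write $s=s_{j-1}$ and $Q=Q_j$. The range of $p_{j-1}$ is $\{c+(1-c)u:|u|\le s\}$, where $c$ is its midpoint. We claim that it contains points $p,p'$ with

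$$1-p'^Q\le(1-p^Q)(1-s^Q).\tag{7}$$

If $c\ge0$ or $Q$ is even, take $p=c$. Let $p'$ be the right endpoint when $c\ge0$ and the left endpoint otherwise. Then

$$p'^Q\ge(|c|+s-|c|s)^Q\ge|c|^Q+s^Q-|c|^Qs^Q,$$

which is (7). For the last inequality, consider $Q$ independent trials of two independent events with probabilities $|c|$ and $s$. If one event occurs in every trial, then in every trial at least one event occurs.

If $c=-a<0$ and $Q$ is odd, take the endpoints $p\le-(s+a)$ and $p'=s-a(1-s)$. Then (7) follows from

$$(1-s)(s+a)^Q+\big(s-a(1-s)\big)^Q\ge s^Q .$$

This holds because the left side is a polynomial in $a$ with nonnegative coefficients and constant term at least $s^Q$.

Since $1-p_j=(1+\beta_j)(1-p_{j-1}^Q)$, (7) gives $s_j\ge s^Q/(2-s^Q)$. With $s_j=e^{-\tau_j\theta_j}$, this reads

$$\theta_j\le\theta_{j-1}+\tau_j^{-1}\log\big(2-e^{-\tau_j\theta_{j-1}}\big).$$

The right side increases with $\theta_{j-1}$. It does not increase with $\tau_j$, because $\log(2-e^{-u})$ is concave and vanishes at zero. Since $\tau_j\ge2^j$, induction gives $\gamma\le\theta_m\le2^{-m}\log(1/\sigma_m)$.

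**Step 3) Total gain.** A fixed linearly stable bank has $|p_m|<1$ on $(0,1]$ and $p_m(\lambda)=1-r_m\tau_m\lambda+O(\lambda^2)$. Hence $\gamma\sim r_m\mu$ as $\mu\to0$. The optimal exponent is asymptotic to $2^{m+1}\mu$, so $r_m\le2^{m+1}$. Conversely, by (3), a dyadic bank with $\eta_0<2$ and all $\beta_j<1$ is linearly stable. Its total gain $\eta_0\prod_j(1+\beta_j)$ can approach $2^{m+1}$. ∎

## Appendix B: Proof of Lemma 2

Write $r=r_j$ and $\tau=\tau_j$. For a scalar $F\in\mathcal F_\kappa$, let $S:\mathbb R\to\mathbb R$ be the continuous map given by one level-$j$ block on $F$.

**Step 1) Lifting a cycle.** It suffices to find $F$ and $z$ with $S^{Q_{j+1}}(z)=z$ and $F'(z)\ne0$. Indeed, put

$$f(x)=F(x)-(1-r/r_m)F'(z)\,x .$$

Then $f'(z)=rF'(z)/r_m\neq0$ and $rf'(x)+(r_m-r)f'(z)=rF'(x)$. Started at $z$, the full bank on $f$ therefore follows the orbit of the holds $0,\dots,j$ on $F$, and every slower hold always samples $z$. The sequence $x_{k\tau_m}$ returns to $z\ne x^\star$ infinitely often.

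For both constructions, put $k_t=\sum_{i\le j:\ \tau_i>t}\eta_i$ and $T=\sum_tk_t$. The sequence $k_t$ is nonincreasing. It is at least $\eta_j$ for $t<\tau$ and zero afterwards. For a parameter $h$, consider

$$x_0=1,\qquad x_{t+1}=x_t-hk_t-u_t,\qquad u_t=\mu\sum_{i\le j}\eta_ix_{[t]_i}.\tag{8}$$

This is the trajectory on $F$ provided that $F'(1)=\mu+h$ and $F'(x_t)=\mu x_t$ at the later sampled points.

**Step 2) Case (i).** For $\mu=0$ and $h=2/T$, (8) gives $x_\tau=-1$. Each step moves left by at least $\eta_jh>h$, so $|x_t|<1-h$ for $0<t<\tau$.

The endpoint $x_\tau$ is affine in $h$, with coefficients continuous in $\mu$ and slope $-T$ at $\mu=0$. For small $\mu>0$, we can therefore choose $h>0$ such that $x_\tau=-1$ and

$$|x_t|<A:=1-h/(1-\mu)\qquad(0<t<\tau).$$

Take $F'(x)=\mu x+(1-\mu)\operatorname{sign}(x)(|x|-A)_+$. Then $S(1)=-1$, and $S(-1)=1$ by symmetry. Since $Q_{j+1}$ is even, Step 1 applies with $z=1$.

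**Step 3) Case (ii).** Put $y=r\tau\mu\le1/16$. For $-4y\le hT\le0$, induction gives

$$|x_t-1|\le4y,\qquad \tfrac34r\mu\le u_t\le\tfrac54r\mu\qquad(t\le3\tau).$$

Thus $x_{3\tau}<1$ at $h=0$, and $x_{3\tau}>1$ at $hT=-4y$. Choose $h$ in between with $x_{3\tau}=1$. Then $\frac94y\le|h|T\le\frac{15}4y$.

For $1\le t\le\tau$, monotonicity gives $\sum_{i<t}k_i\ge Tt/\tau$, so $x_t-1\ge t\,r\mu$. For $\tau\le t<3\tau$, we have $x_t-1=\sum_{i=t}^{3\tau-1}u_i\ge\frac34r\mu$. Moreover, $T\ge6\tau$ and $\mu\le1/6$ imply

$$A:=1+|h|/(1-\mu)\le1+\tfrac34r\mu .$$

Hence (8) is the trajectory for $F'(x)=\mu x-(1-\mu)(A-x)_+$ up to time $3\tau$, and $1$ has least period three under $S$.

A continuous self-map of a real interval with a point of least period three has points of every least period [16]. Take $z$ of least period $Q_{j+1}\ge2$. It is not fixed, so $F'(z)\ne0$, and Step 1 applies. ∎

## Appendix C: Proofs of Lemmas 3–5

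The following relations will be useful.

**One block.** For every $y$ and $z$,

$$f(z)-f(x_\tau)-\langle\nabla f(y),z-x_\tau\rangle=\mathsf D(z,y)-\mathsf D(x_\tau,y).$$

Summing with the points and weights that define $\phi$ gives

$$r\big(f(z)-f(x_\tau)\big)\ge\langle\phi,z-x_\tau\rangle-\tau G+\eta_0\mathsf D(z,x_\tau).\tag{9}$$

**Consecutive blocks.** Index consecutive blocks on the same function by $k$. Apply (9) to block $k-1$, with $z$ the endpoint of block $k$. Together with the definitions of $d$ and $e$, this gives

$$E_k+2\eta_0D_k\le\Psi_{k-1}+\|v_k\|^2-\|\phi_{k-1}-v_k\|^2,\qquad d_k=e_{k-1}+\frac{v_{k-1}-v_k}r.\tag{10}$$

**Nested blocks.** Let primes denote a level-$(j+1)$ block on $f$. By Lemma 1, it consists of level-$j$ blocks $k=1,\dots,Q$ on $F=f+\beta\langle\nabla f(x_0),\cdot\rangle$. Here $w=\eta_{j+1}$, $\beta=w/r$ and $r'=r+w$. From the definitions,

$$v'=\frac1Q\sum_kv_k,\qquad \phi'=\phi_Q,\qquad G'=\frac{G_Q}Q+wD',\qquad 2r'\langle\nabla f(x_0),v'\rangle=E'+2r'D'.\tag{11}$$

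Consequently,

$$\frac1Q\sum_kE_k=E'+2wD',\qquad \Psi'\le\Psi_Q+2wD',\tag{12}$$

$$d_1=(1+\beta)d'+\frac{v'-v_1}r,\qquad e'=e_Q+\frac{v_Q-v'}r-\beta d'.\tag{13}$$

**Level zero.** Here $d=0$, $G=0$, $e=\nabla f(x_1)-\nabla f(x_0)$ and $\phi-v=\eta_0e$. Expanding gives $E-\|v\|^2-\Psi=2\eta_0\mathsf D(x_0,x_1)-\eta_0^2\|e\|^2$. Therefore

$$E+KD-\|v\|^2-\Psi\ge(\eta_0+K/2-\eta_0^2)\|e\|^2.\tag{14}$$

### C.1 Proof of Lemma 3

Write $r=r_m$, $\tau=\tau_m$ and $y=r\tau\mu$. Add $M+1$ times (4) to $M$ times the inequality in (10). The assumption on $K$ lets us drop $D_k$:

$$E_k+M\Psi_{k-1}+(M+1)B\|d_k\|^2\ge\|v_k\|^2+M\|\phi_{k-1}-v_k\|^2+(M+1)\big(\Psi_k+b\|e_k\|^2\big).$$

Since $r\ge1$, (10) also gives $\|d_k\|^2\le\frac32\|e_{k-1}\|^2+6\|v_{k-1}\|^2+6\|v_k\|^2$. Define

$$\Lambda_k=(M+1)\big(\Psi_k+b\|e_k\|^2\big)+\frac{\|v_k\|^2}{2M},\qquad V_k=\frac{2r}\tau\big(f(x_{k\tau})-f^\star\big)+\Lambda_k .$$

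The bounds on $B$ yield

$$\begin{aligned}V_k-V_{k+1}&\ge\Psi_k+\tfrac{M+1}4b\|e_k\|^2+\tfrac1{4M}\|v_k\|^2+\big(1-\tfrac1M\big)\|v_{k+1}\|^2+M\|\phi_k-v_{k+1}\|^2\\&\ge\frac{\Lambda_k}{M+1}+\Big(1-\frac2M\Big)\|\phi_k\|^2=:N_k .\end{aligned}$$

The second step minimizes over $v_{k+1}$. Note that $N_k\ge2G_k$ and $N_k\ge2(1-1/M)\|\phi_k\|^2$.

Next put $t=1/M$, $x=x_{k\tau}$ and $R=\|x-x^\star\|$. Use (9) at $z=x+t(x^\star-x)$. Strong convexity gives

$$rt\big(f(x)-f^\star\big)\le\tau G_k+t\|\phi_k\|R-\tfrac{r\mu}2t(1-t)R^2\le\tau G_k+\frac{t\|\phi_k\|^2}{2r\mu(1-t)} .$$

Since $y\le1/(6M^2)$, it follows that

$$V_k\le N_k\Big(2M+1+\frac1{2y(1-t)^2}\Big)\le\frac{N_k}{2y}\Big(t+\frac1{(1-t)^2}\Big)\le\frac{N_k}{2y(1-3t)} .$$

Thus $V_{k+1}\le e^{-2(1-3/M)y}V_k$. Finally, $V_k\ge(r\mu/\tau)\|x_{k\tau}-x^\star\|^2$. ∎

### C.2 Proof of Lemma 4

Put $K=8w$, $B=70w^2$, $b_0=4w$ and $1/b_{j+1}=1/b_j+8/r_j^2$. Since $r_j=1+jw$,

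$$\frac1{b_j}\le\frac1{4w}+8\Big(1+\frac1w\Big)\le\frac9w .$$

Level zero follows from (14). Assume the claim at level $j$, and write $b=b_j$, $b'=b_{j+1}$ and $\delta=(v_1-v_2)/2$.

**Step 1) Joining two blocks.** Add (4) for block 1, twice (4) for block 2, and (10) for $k=2$. Use $K\le1$, divide by two, and apply (12):

$$E'+4wD'+4wD_1+\tfrac B2\|d_1\|^2+B\|d_2\|^2\ge\|v'\|^2+\Psi'+\|\delta\|^2+\tfrac b2\|e_1\|^2+b\|e_2\|^2.\tag{15}$$

The convex function $H=\mathsf D(\cdot,x_0)$ vanishes at $x_0$ and has gradient $e_1-d_1$ at $x_\tau$. The midpoint of $x_0$ and $x_{2\tau}$ is $x_\tau+\tau\delta$. Hence $\frac12H(x_{2\tau})\ge H(x_\tau)+\tau\langle e_1-d_1,\delta\rangle$, that is,

$$D_1\le D'+\langle d_1-e_1,\delta\rangle.\tag{16}$$

**Step 2) Bounding the remaining terms.** By (10) and (13),

$$d_1=(1+\beta)d'-\delta/r,\qquad d_2=e_1+2\delta/r,\qquad e'=e_2-(\delta+wd')/r .$$

Since $r\ge1$, the Cauchy–Schwarz inequality gives

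$$\begin{aligned}4w\langle d_1-e_1,\delta\rangle&\le\tfrac12\|\delta\|^2+16w^2(1+\beta)^2\|d'\|^2+16w^2\|e_1\|^2,\\ \tfrac B2\|d_1\|^2+B\|d_2\|^2&\le\tfrac{19}2B\|\delta\|^2+\tfrac34B(1+\beta)^2\|d'\|^2+2B\|e_1\|^2,\\ b'\|e'\|^2&\le b\|e_2\|^2+\tfrac14\|\delta\|^2+\tfrac14w^2\|d'\|^2 .\end{aligned}$$

Add these three bounds, and use $\beta\le w=1/3000$. On the right side:

- the coefficient of $\|\delta\|^2$ is $\frac34+\frac{19}2B\le1$;
- the coefficient of $\|d'\|^2$ is $\big(68.5(1+\beta)^2+\frac14\big)w^2\le B$;
- the coefficient of $\|e_1\|^2$ is $156w^2\le w/18\le b/2$.

Combining this with (15) and (16) gives $E'+8wD'+B\|d'\|^2\ge\|v'\|^2+\Psi'+b'\|e'\|^2$. ∎

### C.3 Proof of Lemma 5

Put $w=1-\varepsilon$ and $K=4-3\varepsilon$, so that $2\eta_0-K=K-4w=\varepsilon$. By (14), level zero satisfies P$(K,b/2,b,b)$ for every $b\le\varepsilon/5$.

Suppose that level $j$ satisfies P$(K,b/2,b,b)$ with $0<b\le1/8$. We show that, for every sufficiently large $Q$, level $j+1$ satisfies it with $b'=Q^{-3/4}$ in place of $b$. The lemma then follows by induction. Constants below do not depend on $Q$, the function, or the starting point.

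**Step 1) A decreasing sequence.** Define

$$S_k=b\big(\|e_k\|^2+\|\phi_k-v_k\|^2\big),\qquad Z_k=\Psi_k+S_k,\qquad U_k=S_k+\|\phi_k-v_{k+1}\|^2 .$$

For $k=0$, set $\phi_0=r\nabla F(x_0)=r'\nabla f(x_0)$, $\Psi_0=\|\phi_0\|^2$ and $S_0=0$. The inequality in (10) then holds for $k=1$ too, because $E_1+2rD_1=2\langle\phi_0,v_1\rangle$ and $r\ge\eta_0$.

For $k\ge2$, write $d_k=e_{k-1}+(v_{k-1}-\phi_{k-1})/r+(\phi_{k-1}-v_k)/r$. For $k=1$, only the last term is present. Since $r\ge3/2$, Cauchy–Schwarz gives

$$\tfrac b2\|d_k\|^2\le\tfrac12\Big(1+\frac{1+b}{r^2}\Big)U_{k-1}\le\tfrac34U_{k-1}.$$

Combining (4) and (10) therefore yields

$$Z_{k-1}-Z_k\ge\tfrac14U_{k-1}+\varepsilon D_k .\tag{17}$$

With $\nu=4/\varepsilon$, it follows from (4) that $E_k+\nu(Z_{k-1}-Z_k)\ge\|v_k\|^2+Z_k$. Sum over $k$, and apply (17) to the identity $\sum_kZ_k=QZ_Q+\sum_k(k-1)(Z_{k-1}-Z_k)$. We obtain

$$\sum_kE_k+\nu\|\phi_0\|^2\ge Q\|v'\|^2+(Q+\nu)Z_Q+R,\qquad R:=\sum_{k=1}^Q\|v_k-v'\|^2+\frac14\sum_{k=1}^{Q-1}kU_k.\tag{18}$$

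**Step 2) The last velocity.** Let $n=\lfloor\sqrt Q\rfloor\le Q/2$. Compare $v_Q$ with each of the preceding $n$ velocities and average:

$$\|v_Q-v'\|^2\le\frac2n\sum_{k=1}^Q\|v_k-v'\|^2+2n\sum_{k=Q-n}^{Q-1}\|v_k-v_{k+1}\|^2 .$$

We have $U_k\ge\frac b2\|v_k-v_{k+1}\|^2$, and $k\ge Q/2$ in the last sum. Thus $R\ge c_1\sqrt Q\,\|v_Q-v'\|^2$ for some $c_1>0$.

**Step 3) Closing the induction.** Since $\phi_0=v'+r'd'$, (11) gives

$$\|\phi_0\|^2=E'+2r'D'-\|v'\|^2+r'^2\|d'\|^2 .$$

Substitute this and (12) into (18), and divide by $Q+\nu$. For some constants $c_2,C_1>0$,

$$E'+\Big(4w+\frac{C_1}Q\Big)D'+\frac{C_1}Q\|d'\|^2\ge\|v'\|^2+\Psi'+S_Q+\frac{c_2}{\sqrt Q}\|v_Q-v'\|^2.\tag{19}$$

On the other hand, (13), $\phi'=\phi_Q$ and $\beta\le1/2$ give

$$\|e'\|^2+\|\phi'-v'\|^2\le\tfrac38\|d'\|^2+C_2\big(S_Q+\|v_Q-v'\|^2\big)\tag{20}$$

for some constant $C_2$. For large $Q$, the choice $b'=Q^{-3/4}$ satisfies

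$$C_2b'\le\min\{1,c_2Q^{-1/2}\},\qquad C_1/Q\le\min\{\varepsilon,b'/8\}.$$

Multiplying (20) by $b'$ and combining it with (19) proves P$(K,b'/2,b',b')$ at level $j+1$. ∎
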